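# Wasserstein Gradient Flows of the Discrepancy with Riesz Kernels on the Line: Well-Posedness without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the maximum mean discrepancy with kernel $-|x-y|$ is convex along geodesics, so it has a unique Wasserstein gradient flow. For the kernels $-|x-y|^r$ with $0<r<1$, even $\lambda$-convexity fails, and the force exerted by the target can be unbounded on every interval. We prove that the minimizing movement scheme nevertheless converges, without passing to subsequences, for every initial measure and every target in $\mathcal P_2(\mathbb R)$. The limit is characterized by barrier conditions on its distribution function. It defines an order-preserving semigroup that is nonexpansive in the Kolmogorov distance and tends to the target. If the force is uniformly continuous, the limit is also the only Wasserstein gradient flow in the subdifferential sense. This last statement fails for every $r\in(1,2)$.

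**Keywords:** Maximum mean discrepancy · Wasserstein gradient flows · Riesz kernel · Minimizing movements.

## 1 Introduction

Wasserstein gradient flows of the squared maximum mean discrepancy (MMD) $\mathcal F_\nu=\mathcal D_K^2(\cdot,\nu)$ are used to transport a measure towards a target $\nu$ [3]. For the Riesz kernels $K(x,y)=-|x-y|^r$, $r\in(0,2)$, atoms can dissolve or form, and it is not clear that the initial measure determines the evolution. For functionals that are $\lambda$-convex along generalized geodesics, the flow is unique and is the limit of the minimizing movement scheme [2, 18]. Without convexity, the general theory provides only convergent subsequences.

Hertrich, Beinert, Gräf and Steidl [15] showed that on the line, for $r=1$, the functional $\mathcal F_\nu$ is convex along geodesics for every $\nu$. They deduced existence and uniqueness of the flow and computed it for Dirac targets. Duong et al. [13] described this flow for general targets. For other exponents, well-posedness is known for suitable densities: on the line for $r\ge1$ [12], on $\mathbb R^d$ for $d+r\ge2$ [20], and in the corresponding range on the torus [11]. The line with $r<1$ is not covered, see [20, Rem. 1.9]. There the interaction energy is still convex along geodesics, so [2] applies if the potential of $\nu$ is semiconvex, cf. [10]. This condition excludes even uniform and Dirac targets.

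In this paper, we treat all $r\in(0,1)$ with no assumption on the measures beyond finite second moments. Theorem 1 shows that the whole minimizing movement scheme converges and that its limit is the unique *barrier solution* of the equation for the distribution function. Theorem 2 shows that this limit is the unique Wasserstein gradient flow in the sense of [15] whenever the target's force is uniformly continuous, for instance for densities in $L_p$ with $p>1/r$. For rougher targets, we do not claim the subdifferential inclusion.

Several ideas come from earlier work. Comparison of distribution functions by viscosity methods was developed for the target-free equation in [8], and for the logarithmic kernel with drifts, including some non-Lipschitz ones, in [6, 7]. Deriving convergence of a monotone scheme from comparison goes back to [5], and comparison principles for minimizing movements of local energies appear in [1, 17]. Doubling only the time variable is familiar from junction problems [19]. Our force is defined only almost everywhere, so it cannot be evaluated at a contact point. The main new step is to show that a time envelope of one solution is a barrier for the discrete scheme, after a correction on a set of small measure.

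*Outline of the paper.* Sections 2 and 3 collect facts on gradient flows and discrepancies. Section 4 studies the discrete scheme. Barrier solutions are constructed and compared in Section 5, and the main theorems follow in Section 6. Section 7 contains examples, and Section 8 concludes.

## 2 Wasserstein Gradient Flows on the Line

For $\mu\in\mathcal P_2(\mathbb R)$, let $R_\mu(x)=\mu((-\infty,x])$ be its cumulative distribution function (CDF). Its quantile function $Q_\mu$ is determined by $Q_\mu(s)\le x\iff s\le R_\mu(x)$. Quantile functions form the closed convex cone $\mathcal C\subset L_2((0,1))$ of nondecreasing functions, and
$$W_2(\mu,\tilde\mu)=\|Q_\mu-Q_{\tilde\mu}\|_{L_2},\qquad W_1(\mu,\tilde\mu)=\|Q_\mu-Q_{\tilde\mu}\|_{L_1}=\|R_\mu-R_{\tilde\mu}\|_{L_1}.$$
The *Kolmogorov distance* is $\|R_\mu-R_{\tilde\mu}\|_\infty$.

A locally absolutely continuous curve $\gamma\colon(0,\infty)\to\mathcal P_2(\mathbb R)$ is a *Wasserstein gradient flow* of $\mathcal F$ if its tangent velocity satisfies $-\mathbf v_t\in\partial\mathcal F(\gamma(t))$ for a.e. $t$, where $\partial$ is the reduced Fréchet subdifferential. It starts at $\mu_0$ if $W_2(\gamma(t),\mu_0)\to0$ as $t\to0$. Put $X(t)=Q_{\gamma(t)}$ and $\mathrm F(Q_\mu)=\mathcal F(\mu)$. Since $\dot X(t)=\mathbf v_t\circ X(t)$ for a.e. $t$ by [2, Prop. 8.4.6], the condition means that for a.e. $t$,
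$$\mathrm F(Y)\ge \mathrm F(X(t))-\langle\dot X(t),Y-X(t)\rangle+o(\|Y-X(t)\|_{L_2}),\qquad Y\in\mathcal C.\tag{1}$$
The *minimizing movement scheme* with step size $\tau>0$ is
$$\mu_n\in\operatorname*{argmin}_{\mu\in\mathcal P_2(\mathbb R)}\Big\{\mathcal F(\mu)+\frac1{2\tau}W_2^2(\mu,\mu_{n-1})\Big\},\qquad\gamma_\tau(t)=\mu_{\lfloor t/\tau\rfloor}.\tag{2}$$

## 3 Discrepancies

Until Section 7, we fix $r\in(0,1)$ and $\nu\in\mathcal P_2(\mathbb R)$, and set $U=R_\nu$ and $\kappa=r(1-r)$. The MMD functional is
$$\mathcal F_\nu(\mu)=-\frac12\iint|x-y|^r\,d(\mu-\nu)(x)\,d(\mu-\nu)(y)=\mathcal E(\mu)+\int V\,d\mu+\mathcal E(\nu),$$
where $\mathcal E(\mu)=-\frac12\iint|x-y|^r\,d\mu\,d\mu$ and $V(x)=\int|x-y|^r\,d\nu(y)$. It is continuous in $W_1$. We also write $\mathcal F_\nu(u)$ if $u=R_\mu$.

Let $BV$ denote the right-continuous functions on $\mathbb R$ with finite total variation $\mathrm{TV}$, and $\mathcal M\subset BV$ the nondecreasing ones. We write $\psi'$ for the a.e. derivative and $\langle f\rangle_J$ for the mean of $f$ over an interval $J$. For $w\in BV$, define
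$$Lw(x)=r\int\operatorname{sgn}(x-y)|x-y|^{r-1}\,dw(y)=\kappa\int\frac{w(x)-w(y)}{|x-y|^{2-r}}\,dy.\tag{3}$$
By Fubini's theorem, both integrals converge absolutely and agree for a.e. $x$. We have $V'=LU$, and the formal equation for the CDF $u(t,\cdot)$ of the flow is
$$\partial_tu+b[u]\,\partial_xu=0,\qquad b[\psi]:=L(\psi-U).\tag{4}$$
*Reflection* means replacing each CDF $u$, including $U$, by $1-u((-x)-)$. It preserves the scheme (2) and turns $b[u](x)$ into $-b[u](-x)$.

**Lemma 1.** *Let $w,w_k,\zeta\in BV$, where $\zeta$ has bounded support, and let $E\subset\mathbb R$ be measurable.*

1. *$\int_E|Lw|\le2|E|^r\,\mathrm{TV}(w)$. If $w$ is Lipschitz with $|w'|\le M1_E$, then $|Lw|\le2M|E|^r$.*
2. *If $w_k\to0$ uniformly and $\mathrm{TV}(w_k)$ is bounded, then $Lw_k\to0$ in $L_{1,\mathrm{loc}}$.*
3. *If $w\le M$ on $\mathbb R$ and $w\ge M-e$ on a bounded interval $J$, then $\langle Lw\rangle_J\ge-2e|J|^{r-1}$.*
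4. *$h^{-r}\int_{x-h}^xLw\to w(x-)-w(x)$ as $h\downarrow0$.*
5. *$\int\zeta Lw=\frac\kappa2\iint(\zeta(x)-\zeta(y))(w(x)-w(y))|x-y|^{r-2}\,dx\,dy$.*

*Moreover, let $[w]^2=\frac\kappa4\iint(w(x)-w(y))^2|x-y|^{r-2}\,dx\,dy$. If $u$ and $u+\zeta$ are CDFs of measures in $\mathcal P_2(\mathbb R)$, then*
$$\mathcal F_\nu(u)=[u-U]^2,\qquad\mathcal F_\nu(u+\zeta)=\mathcal F_\nu(u)+\int\zeta\,b[u]+\frac12\int\zeta L\zeta.\tag{5}$$

*Proof.* Part 1 follows from $\int_Er|x-y|^{r-1}dx\le2|E|^r$. For part 2, split the second integral in (3) at $|x-y|=\delta$. The near part has $L_1$ norm at most $2\delta^r\mathrm{TV}(w_k)$, and the far part tends to zero uniformly. In part 3, the integral over $J\times J$ cancels, and $\kappa\int_J\int_{J^c}|x-y|^{r-2}=2|J|^r$. Part 4 is dominated convergence in
$$h^{-r}\int_{x-h}^xLw=\int h^{-r}\big(|x-y|^r-|x-h-y|^r\big)\,dw(y).$$
Part 5 follows by symmetrization. Finally, the identity used for part 3 says that $|x-y|^r=[1_{[x,\infty)}-1_{[y,\infty)}]^2$. Integrating twice against $\mu-\nu$, which has mass zero, gives the first formula in (5). The second follows from part 5. ∎

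**Lemma 2.** *Let $u,v$ be CDFs with quantile functions $X,Y\in\mathcal C$. Let $\delta>0$ and choose $R>0$ with $u-v\le\delta/2$ outside $[-R,R]$. Put $\zeta=(u-v-\delta)_+$, and let $H(s)=(Y(s)-X(s+\delta))_+$ on $(0,1-\delta)$ and $H=0$ elsewhere. Then $u-\zeta$ and $v+\zeta$ are CDFs with quantile functions $X+H(\cdot-\delta)$ and $Y-H$, and*
$$\mathcal F_\nu(u-\zeta)+\mathcal F_\nu(v+\zeta)\le\mathcal F_\nu(u)+\mathcal F_\nu(v)-c\int H,\qquad c=\tfrac12r\delta(2R)^{r-1}.$$
*The same inequality holds for $\mathcal E$.*

*Proof.* We have $u-\zeta=\min\{u,v+\delta\}$ and $v+\zeta=\max\{v,u-\delta\}$. This gives the quantile functions and $\int\zeta=\int H$. By (5), the sum of the energies changes by
$$-\int\zeta L(u-v-\zeta)=-\kappa\iint\frac{\zeta(x)\,(v+\delta-u)_+(y)}{|x-y|^{2-r}}\,dy\,dx\le-c\int\zeta,$$
where we kept only $y>R$. The sum of the potential energies does not change. ∎

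## 4 Minimizing Movements

We consider (2) for $\mathcal F_\nu$ and write $u_n=R_{\mu_n}$.

**Lemma 3.** *Each step has a unique minimizer. If $(u_n)$ and $(v_n)$ are two schemes with the same $\tau$, and $u_0\le v_0+\delta_0$ with $\delta_0\ge0$, then $u_n\le v_n+\delta_0$ for all $n$. Further, let $A\in\mathbb R$ and let $0\le\zeta\in BV$ have bounded support.*

*(a) If $u_n-\zeta\in\mathcal M$ and $(u_n-\zeta)(x)\ge u_{n-1}(x-\tau A)$ on $\{\zeta>0\}$, then $\int\zeta\,(b[u_n]-A)\le0$.*

*(b) If $u_n+\zeta\in\mathcal M$ and $(u_n+\zeta)(x)\le u_{n-1}(x-\tau A)$ on $\{\zeta>0\}$, then $\int\zeta\,(b[u_n]-A)\ge0$.*

*Proof.* Minimizers exist because $\mathcal F_\nu\ge0$ is $W_1$-continuous and closed $W_2$-balls are $W_1$-compact. Suppose $u_{n-1}\le v_{n-1}+\delta_0$ and let $\delta>\delta_0$. The quantile functions then satisfy $Y_{n-1}(s)\le X_{n-1}(s+\delta)$. The operation in Lemma 2 exchanges $Y_n(s)$ and $X_n(s+\delta)$ wherever they are in the opposite order, so it does not increase the sum of the transport costs. Minimality forces $H=0$, that is, $u_n\le v_n+\delta$. This proves the comparison, and $\delta_0=0$ gives uniqueness.

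For (a), replace $u_n$ by $u_n-\theta\zeta$ with $\theta\in(0,1]$. By Fubini's theorem, the transport term changes by
$$\frac1\tau\int_{\mathbb R}\int_{u_n(x)-\theta\zeta(x)}^{u_n(x)}(x-X_{n-1}(s))\,ds\,dx\le\theta A\int\zeta,$$
since $s>u_{n-1}(x-\tau A)$ implies $X_{n-1}(s)>x-\tau A$. Use minimality and (5), divide by $\theta$, and let $\theta\to0$. Part (b) follows in the same way with $u_n+\theta\zeta$. ∎

A triple $(\psi,I,j)$ with $\psi\in\mathcal M$, $I\subset\mathbb R$ compact and $j>0$ is a *barrier* if, for some $c>0$,
$$\psi'\,(b[\psi]-c)>j\quad\text{a.e. on }I.\tag{6}$$
Thus the profile $\psi$ carries a flux larger than $j$ through $I$. Although (6) holds only almost everywhere, the scheme respects barriers.

**Lemma 4.** *For each barrier $(\psi,I,j)$, there are numbers $e_\tau\to0$ such that, for small $\tau$ and all $0\le n_1\le n_2$, the functions $G_n=u_n+jn\tau-\psi$, $n_1\le n\le n_2$, satisfy*
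$$\sup_{n,x}G_n(x)\le e_\tau+\sup\{G_n(x):n=n_1\text{ or }x\notin I\}.$$

*Proof.* Let $\varepsilon=c/4$ and $h=\varepsilon\tau$. Call $x\in I$ *good* if there is $A>0$ with
$$\psi(x)-\psi(x-\tau A)\ge j\tau,\qquad\langle b[\psi]\rangle_{[x,x+h]}\ge A+c,\qquad\psi(x+h)-\psi(x)\le h^{1-r/2}.$$
The other points of $I$ are *bad*. Let $O_\tau$ be the closed $h$-neighbourhood of the bad set.

Almost every $y\in I$ satisfies (6), is a point of differentiability of $\psi$, and is a Lebesgue point of $b[\psi]$. Choosing $j/\psi'(y)<A<b[\psi](y)-c$, we see that for small $\tau$ all points of $I$ within $2h$ of $y$ are good. As $I$ is compact, dominated convergence gives $|O_\tau|\to0$. Put
$$\psi_\tau(x)=\psi(x)+\frac j\varepsilon\,|O_\tau\cap(-\infty,x]|,\qquad e_\tau=\frac j\varepsilon|O_\tau|.$$
By Lemma 1(1), $\|b[\psi_\tau]-b[\psi]\|_\infty\to0$. It suffices to prove the claim for $\psi_\tau$ with no error term.

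Let $P$ be the supremum of $u_n+jn\tau-\psi_\tau$ over $\{n=n_1\text{ or }x\notin I\}$. Suppose that $n$ is the first index for which $z=u_n+jn\tau-\psi_\tau$ has supremum $M>P$. Choose $m$ with $\max\{P,M-j\tau\}<m<M$, and let $N=\{z>m\}\subset I$. By the choice of $n$,
$$u_{n-1}(y)\le u_n(x)-(z(x)-m)\quad\text{whenever }\psi_\tau(x)-\psi_\tau(y)\ge j\tau.\tag{7}$$

*Case 1: some $x\in N\cap\operatorname{supp}\mu_n$ is good.* By (7), $\lambda:=u_{n-1}(x-\tau A)<u_n(x)$. For $0<\rho<h$, set
$$\zeta=\big(\min\{u_n,u_n(x+\rho)\}-\max\{\lambda,u_n(x-\rho)\}\big)_+\,1_{(-\infty,x+h)}.$$
This function vanishes to the left of $x-\rho$ and equals its positive maximum on $[x+\rho,x+h)$. Lemma 3(a) applies with $A+\varepsilon$. Normalizing $\zeta$ and letting $\rho\to0$ gives $\langle b[u_n]\rangle_{[x,x+h]}\le A+\varepsilon$.

On the other hand, $u_n$ is nondecreasing, so $z\ge M-2j\tau-h^{1-r/2}$ on $[x,x+h]$. Lemma 1(3) and $b[u_n]=b[\psi_\tau]+Lz$ give $\langle b[u_n]\rangle_{[x,x+h]}\ge A+c-o(1)$, where $o(1)$ depends only on $\tau$ and the barrier. This is a contradiction for small $\tau$.

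*Case 2: all points of $N\cap\operatorname{supp}\mu_n$ are bad.* Let $x\in N$. Then $u_n(x)>0$, since otherwise $(-\infty,x]\subset N$. Let $x'$ be the largest point of $\operatorname{supp}\mu_n$ with $x'\le x$. Then $u_n(x')=u_n(x)$, so $x'\in N$ and $x'$ is bad. Hence $\psi_\tau$ grows by at least $j\tau$ on each of $[x'-h,x']$ and $[x',x'+h]$. Since $\psi_\tau(x)-\psi_\tau(x')=z(x')-z(x)<j\tau$, we get $x<x'+h$, and therefore $\psi_\tau(x)-\psi_\tau(x-2h)\ge j\tau$.

Now take $\zeta=(z-m)_+$, for which $u_n-\zeta$ is a minimum of two nondecreasing functions. By (7) and Lemma 3(a), $\int\zeta\,b[u_n]\le2\varepsilon\int\zeta$. But $\int\zeta Lz\ge0$ by Lemma 1(5), and $b[\psi_\tau]\ge c-o(1)$ a.e. on $I$. Since $\int\zeta>0$ by right-continuity, this is again a contradiction. ∎

The next lemma will show that time envelopes of the scheme produce barriers.

**Lemma 5.** *Let $j,B>0$, $p_n=u_n+jn\tau$ and $\psi=\min_{n_1\le n\le n_2}p_n$. Suppose that $z\in\mathbb R$ satisfies*
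$$\psi(z)<\min\{\psi(z-\tau B)+j\tau,\ p_{n_1}(z-\tau^2)\}.\tag{8}$$
*Then $\langle b[\psi]\rangle_{[z-\tau^2,x]}\ge B-\tau$ for some $x$ with $0\le x-z\le2(4\tau)^{1/(2-r)}$.*

*Proof.* Let $x=\inf\{y:\psi(y)>\psi(z)\}\ge z$. This is finite because $\psi(+\infty)=p_{n_1}(+\infty)>\psi(z)$. Fix $y_0\in[z-\tau^2,x)$ and put $A=B+(y_0-z)/\tau$. We claim that
$$\langle b[\psi]\rangle_{[y_0,x]}\ge A.\tag{9}$$
Take $\lambda$ strictly between the two sides of (8), and let $\zeta=(\lambda-\max\{\psi,\psi(z)\})_+1_{[y_0,\infty)}$. Then $\zeta$ has bounded support, $\psi+\zeta\in\mathcal M$, and $\psi+\zeta\le\lambda$ on $\{\zeta>0\}$. For $\theta\in(0,1]$, set
$$\xi_n=\min\{\psi+\theta\zeta,p_{n_1},\dots,p_n\},\qquad\zeta_n=\xi_{n-1}-\xi_n\quad(n_1<n\le n_2).$$
We have $\xi_{n_1}=\psi+\theta\zeta$ and $\xi_{n_2}=\psi$, so $\sum_n\zeta_n=\theta\zeta$. The function $p_n+\zeta_n=\max\{p_n,\xi_{n-1}\}$ is nondecreasing. If $\zeta_n(y)>0$, then $y\ge y_0$ and
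$$(p_n+\zeta_n)(y)\le\lambda<\psi(z-\tau B)+j\tau\le p_{n-1}(y-\tau A)+j\tau.$$
Thus $\int\zeta_n(b[u_n]-A)\ge0$ by Lemma 3(b). Since $\xi_n\le p_n$, with equality on $\{\zeta_n>0\}$, formula (3) gives $b[\xi_n]\ge b[u_n]$ a.e. on that set. Insert $\xi_n=\psi+\sum_{k>n}\zeta_k$ and sum over $n$. By Lemma 1(5),
$$0\le\theta\int\zeta\,(b[\psi]-A)+\sum_{n<k}\int\zeta_nL\zeta_k\le\theta\int\zeta\,(b[\psi]-A)+\frac{\theta^2}2\int\zeta L\zeta.$$
Divide by $\theta$ and let $\theta\to0$. As $\lambda\downarrow\psi(z)$, the functions $\zeta/(\lambda-\psi(z))$ decrease to $1_{[y_0,x]}$ a.e. This proves (9).

The choice $y_0=z-\tau^2$ gives the asserted bound on the mean. If $d=(x-z)/2>0$, the choice $y_0=z+d$ and Lemma 1(1) give $d/\tau\le4d^{r-1}$, which is the bound on $x-z$. ∎

## 5 Barrier Solutions

**Definition.** Let $u(t)$, $t\ge0$, be a curve of CDFs that is weakly continuous at $0$ and continuous in $\|\cdot\|_\infty$ on $(0,\infty)$. Put $w=u-U$. We call $u$ a *barrier solution* of (4) if the following conditions hold for all $0<t_1<t_2$, both for $(u,U)$ and for its reflection.

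- **(B0)** For every $x_0$, we have $\limsup_{(t,x)\to(0,x_0)}w(t,x)\le\max\{w(0,x_0-),w(0,x_0)\}$.
- **(B1)** For every barrier $(\psi,I,j)$, the supremum of $u(t,x)+jt-\psi(x)$ over $[t_1,t_2]\times\mathbb R$ equals its supremum over the subset where $t=t_1$ or $x\notin I$.
- **(B2)** For every $j>0$, the envelope $\psi=\min_{t\in[t_1,t_2]}(u(t)+jt)$ satisfies $\psi'\,b[\psi]\ge j$ a.e. on $\{\psi<u(t_1)+jt_1\}$.

The envelope lies in $\mathcal M$, being a uniform limit of finite minima. Condition (B1) says that mass moves at least as fast as (4) prescribes, and (B2) says that it moves no faster.

**Proposition 1.** *Let $\mu_0\in\mathcal P_2(\mathbb R)$. Every sequence $\tau_k\to0$ has a subsequence along which $\gamma_{\tau_k}$ converges to a curve $\gamma$ in $\mathcal P_2(\mathbb R)$. The convergence is locally uniform on $[0,\infty)$ in $W_1$, and locally uniform on $(0,\infty)$ in the Kolmogorov distance. The CDFs $u(t)=R_{\gamma(t)}$ form a barrier solution.*

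*Proof.* The estimate $\sum_nW_2^2(\mu_n,\mu_{n-1})\le2\tau\mathcal F_\nu(\mu_0)$ and the Arzelà–Ascoli theorem give a locally uniform $W_1$-limit $\gamma$ with $Q_\gamma\in H^1_{\rm loc}([0,\infty);L_2)$. In particular, almost every $t_0>0$ is *regular*, meaning that $W_1(\gamma(t),\gamma(t_0))=O(|t-t_0|)$. Write $u^k(t)$ for the CDF of $\gamma_{\tau_k}(t)$.

*Step 1: no concentration.* Fix $x_0$. If $t_0>0$ is regular, let $m=w(t_0,x_0-)$. If $t_0=0$, let $m=\max\{w(0,x_0-),w(0,x_0)\}$. We claim that
$$M:=\limsup_{k\to\infty,\ (t,x)\to(t_0,x_0)}\big(u^k(t,x)-U(x)\big)\le m.\tag{10}$$
Assume $x_0=0$ and $M-m=2a>0$, and put $\eta=ra/12$. Choose $d>0$ such that $U(0-)-U(-d)\le\eta$, and such that $u^k-U\le M+\eta$ for $|t-t_0|,|x|\le d$ and large $k$. For small $\ell>0$, let $I=[-\ell,2\ell]$ and
$$\psi(x)=U(\max\{x,-d\})+M-a\,1_{x<-\ell}+\eta\min\{(1+x/\ell)_+,3\}+2\cdot1_{x\ge d}.$$
On $I$, we have $\psi'\ge\eta/\ell$ and $b[\psi]\ge(ra-6\eta)(3\ell)^{r-1}-O(1)$. So $(\psi,I,j)$ is a barrier with $j=c_0\ell^{r-2}$, where $c_0>0$ does not depend on $\ell$.

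Put $t_1=t_0-3\eta/j$ if $t_0>0$, and $t_1=0$ otherwise. Since $r<1$, we have $t_0-t_1=o(\ell)$. Fix $\ell$ so small that $W_1(\gamma(t),\gamma(t_0))\le\eta\ell/2$ on $[t_1,t_0]$. Along a subsequence, choose grid times $s_k\to t_0$ and points $x_k\to0$ that realize $M$. Then $u^k(s_k,x_k)-\psi(x_k)\to-\eta$.

For large $k$, $t\in[t_1,s_k]$ and $x<-\ell$, monotonicity gives
$$u^k(t,x)\le u(t_0,0-)+\ell^{-1}W_1(\gamma_{\tau_k}(t),\gamma(t_0))\le m+U(-d)+2\eta\le\psi(x)-2\eta.$$
For $x>2\ell$, the same bound $u^k\le\psi-2\eta$ follows from the choice of $d$ and from $|u^k-U|\le1$. On $I$, we have $u^k\le\psi+\eta$. If $t_0=0$ and $\ell$ is small, then also $u^k(0)\le\psi-2\eta$ on $I$. In both cases, Lemma 4 yields $-\eta+jt_0\le-2\eta+jt_0$. This contradiction proves (10). The case $t_0=0$ gives (B0).

*Step 2: uniform convergence.* Let $t_0>0$ be regular, $s_k\to t_0$ and $x_k\to x_0$. If $x_k<x_0$, then $u^k(s_k,x_k)\to u(t_0,x_0-)$: weak convergence gives the lower bound and (10) the upper bound. If $x_k\ge x_0$, reflection gives $u^k(s_k,x_k)\to u(t_0,x_0)$. Together with tightness, this shows $\|u^k(s_k)-u(t_0)\|_\infty\to0$.

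By Lemma 3, $\|u_{n+i}-u_n\|_\infty$ is nonincreasing in $n$. Hence the $u^k$ are asymptotically equicontinuous in $\|\cdot\|_\infty$ on $[t_0,\infty)$. Since regular times are dense, $u^k\to u$ locally uniformly on $(0,\infty)$ in this norm, and $u$ is continuous there. Now (B1) follows from Lemma 4.

*Step 3: envelopes.* Let $\psi$ be as in (B2), and let $\psi_k$ be the envelope in Lemma 5 with $n_i=\lfloor t_i/\tau_k\rfloor$. Then $\psi_k\to\psi$ uniformly and $\mathrm{TV}(\psi_k)=1$. By Lemma 1(2) and the weak-type maximal inequality, along a subsequence,
$$\sup\big\{\langle|b[\psi_k]-b[\psi]|\rangle_J:\ z\in J,\ |J|\le1\big\}\to0\quad\text{for a.e. }z.$$
Fix $B>0$ and let $E=\{\psi<u(t_1)+jt_1\}\cap\{b[\psi]<B\}$. Almost every $z\in E$ is also a Lebesgue point of $b[\psi]$ and a continuity point of $u(t_1)$. For such $z$ and large $k$, the conclusion of Lemma 5 fails, while $\psi_k(z)<p_{n_1}(z-\tau_k^2)$. Therefore
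$$\big(\psi_k(z)-\psi_k(z-\tau_kB)\big)/\tau_k\ge j.$$
These quotients are nonnegative everywhere and converge to $B\,d\psi$ as distributions. Fatou's lemma gives $B\,d\psi\ge j1_E\,dz$, so $B\psi'\ge j$ a.e. on $E$. Using all rational $B>0$ and the a.e. finiteness of $\psi'$, we obtain (B2). The same arguments apply to the reflected scheme. ∎

**Proposition 2.** *For barrier solutions $u$ and $v$, the function $t\mapsto\sup_x(u(t,x)-v(t,x))$ is nonincreasing on $(0,\infty)$.*

*Proof.* The function $D(t,t')=\sup_x(u(t,x)-v(t',x))$ is nonnegative and continuous. Suppose $D(T,T)>D(t_1,t_1)$ for some $0<t_1<T$. Choose $\eta>0$ with $D(T,T)-2\eta T>D(t_1,t_1)-2\eta t_1$. For small $\varepsilon>0$, a maximum point $(t_0,t_0')$ of
$$D(t,t')-\frac{(t-t')^2}{2\varepsilon}-\eta(t+t')\quad\text{on }[t_1,T]^2$$
satisfies $t_0,t_0'>t_1$ and $M:=D(t_0,t_0')>0$. After reflecting and exchanging $u$ and $v$ if necessary, we may assume $t_0'\ge t_0$. Put $j=(t_0'-t_0)/\varepsilon+\eta/4>0$. For small $\rho>0$ and $s,s'\in[0,\rho]$, maximality gives
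$$u(t_0-s)-js\le M+v(t_0'-s')-js'-\tfrac\eta2(s+s').\tag{11}$$
We may also assume $j\rho\le M/4$. By continuity in $\|\cdot\|_\infty$, there is $R>0$ such that $u(t,x)-v(t',x)\le M/4$ for $|x|\ge R$ and $t,t'\in[t_1,T]$.

Let $f_{s'}=M+v(t_0'-s')-js'$ and $\psi=\min_{s'\in[0,\rho]}f_{s'}$. Let $I$ be the closure of $[-R,R]\cap\{\psi\le f_\rho-\eta\rho/4\}$. Apart from countably many jump points, $I\subset\{\psi<f_\rho\}$. So (B2) gives $\psi'b[\psi]\ge j$ a.e. on $I$. The function $\tilde\psi=\psi-\frac M41_{(-\infty,-R)}$ satisfies
$$b[\tilde\psi]\ge b[\psi]+\tfrac M4r(2R)^{r-1}\quad\text{a.e. on }I.$$
Hence $(\tilde\psi,I,j)$ is a barrier.

Consider $G(s,x)=u(t_0-s,x)-js-\tilde\psi(x)$. Since $\tilde\psi\le f_0$, we have $\sup_xG(0,x)\ge0$. For $|x|>R$, we have $G\le-M/4$. For $|x|\le R$, inequality (11) gives $G\le-\eta\rho/4$ whenever $s=\rho$ or $x\notin I$. This contradicts (B1). ∎

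It remains to control $t\to0$. An atom of $\mu_0$ that outweighs $\nu$ at the same point explodes, so solutions need not be continuous at $0$ in $\|\cdot\|_\infty$. We show that all of them explode in the same way.

Let $\Phi$ be the CDF whose density is proportional to $(1-x^2)_+^{(1-r)/2}$. By Getoor's formula [14], $(-\Delta)^{\alpha/2}(1-x^2)_+^{\alpha/2}$ is a positive constant on $(-1,1)$ for $0<\alpha<2$. Since $L$ is a positive multiple of $(-\Delta)^{(1-r)/2}$ and $L\Phi$ is odd, we get $L\Phi(x)=c_rx$ on $[-1,1]$ with $c_r>0$. For $a>0$, put
$$\beta(t)=\big((2-r)\,c_r\,a\,t\big)^{1/(2-r)}.$$
Then $a\Phi(x/\beta(t))$ solves $\partial_tZ+\partial_xZ\,LZ=0$. This is the self-similar solution from [8].

**Lemma 6.** *Let $u$ be a barrier solution, $w=u-U$, and suppose that $a:=w(0,x_0)-w(0,x_0-)>0$. Then*
$$w(t,x)-w(0,x_0-)-a\,\Phi\Big(\frac{x-x_0}{\beta(t)}\Big)\to0\quad\text{as }t\downarrow0,\ x\to x_0.$$

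*Proof.* By reflection, it suffices to prove the upper bound. Assume $x_0=0$, and add a constant to $U$ so that $w(0,0-)=0$. Fix $\eta\in(0,1)$ and $t_*\in(0,\eta]$ with $\beta(t_*)\le\eta/2$, and let
$$Z(t,x)=a\,\Phi\big((x+\eta)/\beta(t+t_*)\big).$$
On $[0,1]\times\mathbb R$, the functions $\partial_tZ$, $\partial_xZ$ and $LZ$ are bounded and uniformly continuous. Below, $C$ denotes constants depending only on $r$ and $Z$. Choose positive numbers $\omega,\sigma,\rho,h,\varepsilon$ in this order, each sufficiently small in terms of $\eta$, $Z$ and its predecessors. In particular, the three functions vary by at most $\omega$ over distances up to $2\sigma$.

*Step 1: rescaling.* By (B0), there is $d>0$ with $w\le a+\eta$ on $[0,d]\times[-d,d]$ and $\nu([-d,d]\setminus\{0\})\le\varepsilon$. For every $x_1\in(-d,0)$, weak continuity at $0$ gives
$$\limsup_{t\to0}\ \sup_{[-d,x_1]}w(t)\le u(0,0-)-U(-d)\le\varepsilon.\tag{12}$$
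Replace $u(t,x)$ and $U(x)$ by $u(\ell^{2-r}t,\ell x)$ and $U(\ell x)$, and rescale $\nu$ accordingly. This preserves (B1) and (B2). Put $D=d/\ell$. We claim that for all small $\ell$,
$$G:=w-Z-\eta t\le2\eta\quad\text{on }(0,1]\times[-D,D].\tag{13}$$
Since $\beta(\ell^{2-r})=\ell\beta(1)$, the lemma follows by taking $t=1$, undoing the scaling and letting $\eta\to0$.

For small $\ell$, (12) and the choice of $d$ give $G\le\eta$ for $D/2\le|x|\le D$. For fixed $\ell$, they also give $G\le\eta$ on $(0,t_-]\times[-D,D]$ for some $t_->0$, because $Z(t,x)=a$ for $x\ge-\eta/4$ and small $t$. Suppose that the supremum $M$ of $G$ in (13) exceeds $2\eta$, and pick $(t_0,y)$ with $G(t_0,y)>M-\varepsilon$. Then $t_0>t_-$ and $|y|<D/2$. Set
$$p=\partial_xZ(t_0,y)\ge0,\qquad q=LZ(t_0,y),\qquad\chi=Z(t_0)+M+\eta t_0,$$
as well as $I=[y-\sigma,y+\sigma]$ and $\rho_0=\min\{\rho,t_0-t_-\}$. Choose $j\neq0$ with $\eta/2\le pq-j\le5\eta/8$. For $s\in[0,\rho_0]$, let $g_s=w(t_0-s)-js-\chi$. As $\partial_tZ(t_0,y)=-pq$, we have $g_s\le G(t_0-s)-M-\eta s/4$ on $I$. Consequently,
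$$\begin{gathered}g_0(y)>-\varepsilon,\qquad g_s\le0\ \text{ and }\ g_{\rho_0}\le-\eta\rho/4\ \text{ on }I,\\ g_s\le C\rho\ \text{ on }[-D,D],\qquad g_s\le C\ \text{ on }\mathbb R.\end{gathered}\tag{14}$$

*Step 2: the case $j>0$.* Here $pq>\eta/2$, so $p,q\ge\eta/C$. With $C$ as in (14), the function
$$\psi(x)=U(\max\{x,-D\})+\chi(x)+\omega\min\{|x-y|,\sigma\}+(C+1)1_{x\ge D}$$
lies in $\mathcal M$. For large $D$, we have $\psi'\ge p-2\omega$ and $b[\psi]\ge q-C\omega$ on $I$, so $(\psi,I,j)$ is a barrier. By (14), the function $u(t_0-s,x)-js-\psi(x)$ exceeds $-\varepsilon$ at $(s,x)=(0,y)$. It is at most $-\eta\rho/4$ for $s=\rho_0$, $x\in I$, and at most $C\rho-\omega\sigma\le-\omega\sigma/2$ for $x\notin I$. For $x<-D$, the last bound holds because $\psi$ is constant there and $u$ is nondecreasing. This contradicts (B1).

*Step 3: the case $j<0$.* Let $\psi=\max_s(u(t_0-s)-js)$ and $g=\max_sg_s=\psi-U-\chi$. The reflected condition (B2) gives
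$$\psi'\,(-b[\psi])\ge|j|\quad\text{a.e. on }I\cap\{g>-\eta\rho/4\}.\tag{15}$$
Let $J=(y,y+h)$. For $x\in J$ with $0\notin(y,x]$, monotonicity of $\psi$ gives
$$g(x)\ge-2\varepsilon-Ch>-\eta\rho/4.\tag{16}$$
If $0\in J$, then (15) and (16) show that $b[\psi]<0$ a.e. on $(y,0)$. By Lemma 1(4), the jump of $\psi$ at $0$ is then at least $\nu(\{0\})$. Hence (16) holds on all of $J$ in every case.

Since $g\le0$ on $J$ and $g(y)>-\varepsilon$, the increment of $\psi$ over $J$ is at most $\varepsilon+\nu(J)+(p+\omega)h$. Subtracting the jump at $0$ if $0\in J$, we find
$$\langle\psi'\rangle_J\le p+\omega+2\varepsilon/h\le p+C\omega.$$
Next apply Lemma 1(3) to $\min\{g,0\}$, and (3) with (14) to $g_+$. For large $D$, this gives
$$\langle b[\psi]\rangle_J\ge q-\omega-2(2\varepsilon+Ch)h^{r-1}-C(\rho\sigma^{r-1}+D^{r-1})\ge q-C\omega.$$
By (15) and the Cauchy–Schwarz inequality, $-j\le\langle\psi'\rangle_J\langle-b[\psi]\rangle_J\le-pq+C\omega$. This contradicts $pq-j\ge\eta/2$ and proves (13). ∎

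## 6 MMD Flows on the Line

**Theorem 1.** *Let $K(x,y)=-|x-y|^r$ with $0<r<1$, and let $\nu\in\mathcal P_2(\mathbb R)$ be arbitrary.*

*i) For every $\mu_0\in\mathcal P_2(\mathbb R)$, there is exactly one barrier solution with $u(0)=R_{\mu_0}$. It consists of the CDFs of measures $S_t\mu_0\in\mathcal P_2(\mathbb R)$. The minimizing movement scheme of $\mathcal F_\nu$ converges to it: for all $0<\delta<T$,*
$$\lim_{\tau\to0}\Big(\sup_{0\le t\le T}W_1(\gamma_\tau(t),S_t\mu_0)+\sup_{\delta\le t\le T}\|R_{\gamma_\tau(t)}-R_{S_t\mu_0}\|_\infty\Big)=0.$$

*ii) We have $S_{t+s}=S_tS_s$, the energy $\mathcal F_\nu(S_t\mu_0)$ is nonincreasing, and for all $\mu_0,\tilde\mu_0\in\mathcal P_2(\mathbb R)$,*
$$\sup_{\mathbb R}\,(R_{S_t\mu_0}-R_{S_t\tilde\mu_0})\le\sup_{\mathbb R}\,(R_{\mu_0}-R_{\tilde\mu_0}).$$
*In particular, $S_t$ preserves stochastic order and is nonexpansive in the Kolmogorov distance.*

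*iii) For every $\mu_0\in\mathcal P_2(\mathbb R)$, we have $\|R_{S_t\mu_0}-R_\nu\|_\infty\to0$ as $t\to\infty$.*

*Proof.* i) Existence is Proposition 1. Let $u,v$ be barrier solutions with the same initial value, and let $t_k\downarrow0$ and $x_k\to x_0$. If $\mu_0(\{x_0\})>\nu(\{x_0\})$, then $(u-v)(t_k,x_k)\to0$ by Lemma 6. Otherwise, weak continuity, (B0) and its reflection show that both $u(t_k,x_k)$ and $v(t_k,x_k)$ tend to $u(0,x_0-)$ along $x_k<x_0$, and to $u(0,x_0)$ along $x_k\ge x_0$. Tightness handles $|x_k|\to\infty$. Hence $\|u(t)-v(t)\|_\infty\to0$ as $t\to0$, and Proposition 2 gives $u=v$. All subsequential limits in Proposition 1 therefore coincide, so the whole family converges.

ii) A time shift of a barrier solution is a barrier solution, since (B0) follows from continuity in $\|\cdot\|_\infty$. Uniqueness gives the semigroup property. The other claims pass to the limit from (2) and Lemma 3.

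iii) Since $S_t\nu=\nu$, the quantity $\sup_xw(t,x)$ decreases to some $M\ge0$. Suppose $M>0$. Choose $R_0>0$ with $U(-R_0)\le M/4$ and $1-U(R_0)\le M/8$. If $w(t,x)>M/2$ for some $x<-R_0$, then $w(t)\ge M/4$ on $[x,-R_0]$, whereas $w(t)\le M/8$ on $[R_0,\infty)$. As $[w(t)]^2\le\mathcal F_\nu(\mu_0)$, this bounds $|x|$ independently of $t$. So there is $R$ such that $w\le M/2$ outside $I=[-R,R]$ at all times. Let
$$\psi(x)=U(x)+\tfrac M41_{x\ge-R}+\theta\min\{(x+R)_+,2R\}.$$
For small $\theta>0$, Lemma 1(1) shows that $(\psi,I,j)$ is a barrier for some $j>0$. Moreover, $\sup_x(u(t)-\psi)>M/2$ for all $t$, while $u(t)-\psi\le M/2$ outside $I$. By (B1) on $[1,t]$,
$$M/2+jt<\sup_x(u(1)-\psi)+j\qquad\text{for all }t>1,$$
which is impossible. Thus $M=0$, and reflection finishes the proof. ∎

**Theorem 2.** *Let $0<r<1$ and assume that $V'$ is uniformly continuous. Then, for every $\mu_0\in\mathcal P_2(\mathbb R)$, the curve $t\mapsto S_t\mu_0$ is the unique Wasserstein gradient flow of $\mathcal F_\nu$ starting at $\mu_0$. The scheme (2) converges to it locally uniformly in $W_2$.*

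*Proof.* By Lemma 1(1) and uniform continuity, $V'$ is bounded. For every $c>0$, there is $C$ with
$$|V'(x)-V'(y)|\le c+C|x-y|.\tag{17}$$
Hence $X\mapsto\int_0^1V(X)$ is Fréchet differentiable on $L_2((0,1))$. The functional associated with $\mathcal E$ is $\mathrm E(X)=-\iint_{s'<s}(X(s)-X(s'))^r\,ds'ds$ on $\mathcal C$. Extended by $+\infty$, it is convex and lower semicontinuous. Thus (1) is equivalent to
$$\dot X+\partial\mathrm E(X)\ni-V'(X).\tag{18}$$

For existence, we use the following classical fact, see [9, Thm 3.6] and [4, Ch. 4]. Let $\mathrm E$ be proper, convex and lower semicontinuous on a Hilbert space, let $\mathrm E(X_0)<\infty$, and let $f$ be square integrable on $(0,T)$. Then $\dot X+\partial\mathrm E(X)\ni f$, $X(0)=X_0$, has a unique $H^1$ solution. Implicit Euler approximations whose right-hand sides converge to $f$ in $L_1$ in time converge uniformly to this solution.

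The quantile functions of the scheme satisfy $(X_n-X_{n-1})/\tau+\partial\mathrm E(X_n)\ni-V'(X_n)$. By Theorem 1 and bounded convergence, the right-hand sides converge in $L_2((0,T)\times(0,1))$ to $-V'(Q_{S_t\mu_0})$. So the scheme converges in $W_2$, and its limit solves (18).

For uniqueness, let $X,Y$ solve (18) with the same initial value, and let $u,v$ be the corresponding CDFs. Fix $\delta\in(0,1)$ and $T>0$, and define $H(t)$ as in Lemma 2. The constant $c$ there can be chosen uniformly for $t\le T$, since the second moments are bounded. Test the subgradient inequalities at $X$ and $Y$ with $X+H(\cdot-\delta)$ and $Y-H$, respectively, and add them. Lemma 2 and (17) give
$$\frac12\frac d{dt}\|H\|_{L_2}^2\le\int_0^{1-\delta}H(s)\big(V'(X(s+\delta))-V'(Y(s))-c\big)\,ds\le C\|H\|_{L_2}^2.$$
Since $H(0+)=0$, Gronwall's lemma yields $H=0$, that is, $u\le v+\delta$. Let $\delta\to0$ and exchange $u$ and $v$. ∎

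*Remark 1.* Theorem 2 applies if $\nu(J)\le C|J|^\vartheta$ for all intervals $J$ and some $\vartheta>1-r$. Indeed, $\sup_x\int_{|x-y|<\varepsilon}|x-y|^{r-1}d\nu(y)\to0$ as $\varepsilon\to0$, so $V'$ is a uniform limit of convolutions of $\nu$ with uniformly continuous kernels. This covers all $L_p$ densities with $p>1/r$, and also some singular measures.

*Remark 2.* The continuity equation with velocity $b[u]$ does not by itself single out the flow. By [20, Thm 1.4(iii)], there are compactly supported densities $\mu\ne\nu$ for which this velocity vanishes $\mu$-a.e. By Theorem 1 iii), the constant curve $\mu$ is not the limit of the scheme.

## 7 Intuitive Examples

### 7.1 Flow between Dirac Measures

Let $\nu=\delta_0$ and $\mu_0=\delta_{-1}$. Along the geodesic $x\mapsto\delta_x$, we have $\mathcal F_\nu(\delta_x)=|x|^r$, so $\mathcal F_\nu$ is not $\lambda$-convex for any $\lambda$. By Lemma 6, the initial atom spreads with asymptotic profile $(1-x^2)_+^{(1-r)/2}$ and width of order $t^{1/(2-r)}$. This replaces the uniform profile found in [15] for $r=1$. By Theorem 1 iii), an atom forms at $0$ in finite time, and its mass tends to one.

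Theorem 1 applies equally to $\nu=\sum_{n\ge1}2^{-n}\delta_{q_n}$ with $(q_n)$ dense in $\mathbb R$ and $|q_n|\le n$. For this target, Lemma 1(4) shows that $V'$ is essentially unbounded on every interval.

### 7.2 Flows towards a Uniform Measure

Let $\nu$ be uniform on $[0,1]$, so that $V'(x)=|x|^r-|x-1|^r$. For $r<1$, we have $V''(x)\to-\infty$ as $x\uparrow0$. Again $\mathcal F_\nu$ is not $\lambda$-convex, but Theorem 2 gives a unique Wasserstein gradient flow from every initial measure.

For $r\in(1,2)$, uniqueness fails for this target, because an atom may either persist or split, cf. [16]. In this range, the associated functional extends to a Fréchet differentiable functional on $L_2((0,1))$. Hence $\frac12(\delta_{m-d/2}+\delta_{m+d/2})$ with $d\ge0$ satisfies (1) whenever
$$\dot m=-\tfrac12\big(V'(m+\tfrac d2)+V'(m-\tfrac d2)\big),\qquad\dot d=rd^{r-1}-V'(m+\tfrac d2)+V'(m-\tfrac d2).$$
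Starting from $(m,d)=(-1,0)$, there is a solution with $d\equiv0$. Since $V$ is smooth near $-1$, the substitution $y=d^{2-r}$ gives a system with continuous right-hand side and $\dot y=(2-r)r+O(y)$. Peano's theorem therefore yields a second solution, with $d>0$ for small $t>0$. Both extend to all times, because the right-hand sides grow sublinearly and one can continue with $d\equiv0$ if $d$ returns to zero.

## 8 Conclusions

For $0<r<1$, the minimizing movement scheme of the Riesz discrepancy on the line has a single limit for every initial measure and every target in $\mathcal P_2(\mathbb R)$. An order structure takes the place of the convexity used in [15] for $r=1$. For uniformly continuous forces, the limit is the unique Wasserstein gradient flow, and this uniqueness does not extend to any $r\in(1,2)$. It remains open whether the limit satisfies the subdifferential inclusion (1) for every target, and at what rate the scheme converges.
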